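# A SHORT PROOF OF THE LINK BETWEEN THE DECOMPOSITION IN RANK-$(L,L,1)$ TERMS AND JOINT BLOCK DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nion and De Lathauwer showed that the exact Block Component Decomposition of a third-order tensor in rank-$(L,L,1)$ terms is essentially unique, reduces to a Joint Block Diagonalization (JBD), and can be found in closed form. They assume that two matrices have full column rank and that a certain family of tensors is linearly independent. We give a short, self-contained proof of all three statements under the same assumptions. Earlier treatments solve the JBD problem through generic combinations of its matrices. We use the combinations of rank 1, which removes the grouping of eigenvectors and the appeal to a separate uniqueness theory for JBD.

## I. INTRODUCTION

A Block Component Decomposition in rank-$(L,L,1)$ terms, or BCD-$(L,L,1)$ [2], expresses $\mathcal T\in\mathbb C^{I\times J\times K}$ as

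$$\mathcal T=\sum_{r=1}^R(\mathbf A_r\mathbf B_r^T)\circ\mathbf c_r,\tag{1}$$

with $\mathbf A_r\in\mathbb C^{I\times L}$, $\mathbf B_r\in\mathbb C^{J\times L}$ and $\mathbf c_r\in\mathbb C^K$. It is *essentially unique* if every expression of $\mathcal T$ in the form (1) has the same $R$ terms, up to order.

Put $Q=LR$, $\mathbf B=[\mathbf B_1\dots\mathbf B_R]$ and $\mathbf A\odot\mathbf C=[\mathbf A_1\otimes\mathbf c_1\dots\mathbf A_R\otimes\mathbf c_R]$. Placing $t_{ijk}$ in row $(i-1)K+k$ and column $j$ of a matrix turns (1) into

$$\mathbf T=(\mathbf A\odot\mathbf C)\,\mathbf B^T.\tag{2}$$

We accordingly index the entries of a vector in $\mathbb C^{IK}$ by pairs $(i,k)$. The symmetric bilinear mapping $\Phi$ of [1], [3] is then given by

$$\Phi(\mathbf x,\mathbf y)_{i_1i_2k_1k_2}=x_{i_1k_1}y_{i_2k_2}+y_{i_1k_1}x_{i_2k_2}-x_{i_1k_2}y_{i_2k_1}-y_{i_1k_2}x_{i_2k_1}.$$

Let $\mathbf g_1,\dots,\mathbf g_Q$ be the columns of $\mathbf A\odot\mathbf C$. Let $\Omega$ be the family of tensors $\Phi(\mathbf g_p,\mathbf g_q)$ for which $p<q$ belong to different blocks. We work under the assumptions of Nion and De Lathauwer [1]:

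- (A1) $\mathbf B$ has rank $Q$;
- (A2) $\mathbf A\odot\mathbf C$ has rank $Q$;
- (A3) $\Omega$ is linearly independent.

These allow the underdetermined case $Q>I$. The main result of [1] is that, under (A1)–(A3), the decomposition is essentially unique, follows from a JBD problem, and has a closed-form solution. Theorem 1 in Section IV is the precise statement.

In [1], the JBD problem is solved by diagonalizing the quotient of two of its matrices and then sorting the eigenvectors into groups. This needs a suitable pair of matrices, and the uniqueness of the JBD is left implicit. Related results were obtained by means of coupled decompositions in [6], [7].

The closest later work is that of Domanov and De Lathauwer [4], who develop a much more general theory. Their JBD step [4, Theorem 1.10] passes to generic combinations of the matrices and then invokes a theorem from a separate paper. Their algorithm uses the linear equations of Cai and Liu [5]. The justification of those equations for general JBD problems involves a perturbation argument and a nonsingularity condition on coupled matrix equations [5, Theorems 2.4–2.6].

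We replace all of this JBD theory by one observation: *if $\mathbf w\ne\mathbf 0$ and $\mathbf Z\mathbf w\mathbf w^T$ is symmetric, then $\mathbf w$ is an eigenvector of $\mathbf Z$.* For exact decompositions satisfying (A1)–(A3), the contributions are:

- i) a direct proof of the closed-form solution, with no grouping of eigenvectors (Section III);
- ii) a proof, from the same lemma, that both the JBD and the BCD are unique (Section IV);
- iii) as a supplement, a smaller linear system for the closed-form solution (Section V).

Section II is a condensed form of the computation in [1], proved here in full. Equations (7) below are those of [5] and [4, Algorithm 1.1], and only their short justification is ours. The use of rank-1 matrices to establish uniqueness also has precedents: [8] and [4, Section 2.2] consider the rank-1 combinations of the slices of $\mathcal T$.

## II. FROM THE BCD-$(L,L,1)$ TO JOINT BLOCK DIAGONALIZATION

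By (A1) and (A2), $\mathbf T$ has rank $Q$. Fix a factorization $\mathbf T=\mathbf E\mathbf V^H$ in which $\mathbf E=[\mathbf e_1\dots\mathbf e_Q]$ and $\mathbf V$ have $Q$ columns, for instance from the SVD. The columns of $\mathbf E$ and those of $\mathbf A\odot\mathbf C$ are two bases of the range of $\mathbf T$. Hence there is a nonsingular $\mathbf W=[\mathbf W_1\dots\mathbf W_R]$, with $\mathbf W_r\in\mathbb C^{Q\times L}$, such that

$$\mathbf A\odot\mathbf C=\mathbf E\mathbf W,\qquad\mathbf B^T=\mathbf W^{-1}\mathbf V^H.\tag{3}$$

We call the ranges of $\mathbf W_1,\dots,\mathbf W_R$ the *block subspaces* of $\mathbf W$. Let $\mathbf P_r$ be the projector onto the $r$th block subspace along the others. It is the product of $\mathbf W_r$ and the $r$th block row of $\mathbf W^{-1}$, so the $r$th term of (1), in matrix form, is

$$(\mathbf A_r\otimes\mathbf c_r)\mathbf B_r^T=\mathbf E\mathbf P_r\mathbf V^H.\tag{4}$$

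Thus the block subspaces determine the decomposition.

To find them, we compare two spaces of symmetric $Q\times Q$ matrices:

$$\mathbb M=\Big\{\mathbf M=\mathbf M^T:\ \sum_{p,q=1}^Q m_{pq}\,\Phi(\mathbf e_p,\mathbf e_q)=\mathcal O\Big\},$$

$$\mathbb S(\mathbf W)=\Big\{\sum_{r=1}^R\mathbf W_r\mathbf S_r\mathbf W_r^T:\ \mathbf S_r=\mathbf S_r^T\in\mathbb C^{L\times L}\Big\}.$$

The first is computed from the data. The second is defined for any nonsingular $\mathbf W$ and has dimension $N=RL(L+1)/2$.

**Lemma 1.** *Under (A1) and (A2), $\mathbb S(\mathbf W)\subseteq\mathbb M$. If (A3) also holds, then $\mathbb S(\mathbf W)=\mathbb M$.*

*Proof.* Write a symmetric $\mathbf M$ as $\mathbf W\mathbf D\mathbf W^T$ with $\mathbf D$ symmetric. Bilinearity and (3) give

$$\sum_{p,q}m_{pq}\,\Phi(\mathbf e_p,\mathbf e_q)=\sum_{p,q}d_{pq}\,\Phi(\mathbf g_p,\mathbf g_q).\tag{5}$$

The definition of $\Phi$ gives $\Phi(\mathbf a\otimes\mathbf c,\mathbf a'\otimes\mathbf c)=\mathcal O$, so the terms with $p$ and $q$ in the same block vanish. What remains is the combination of $\Omega$ with coefficients $2d_{pq}$. It is zero if $\mathbf D$ is block diagonal and, under (A3), only then. ■

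Assume (A1)–(A3), and let $\mathbf M_1,\dots,\mathbf M_N$ be any basis of $\mathbb M$. By Lemma 1, $\mathbf W$ solves the following JBD problem: find a nonsingular $\hat{\mathbf W}$ such that

$$\mathbf M_n=\hat{\mathbf W}\mathbf D_n\hat{\mathbf W}^T,\qquad n=1,\dots,N,\tag{6}$$

where each $\mathbf D_n$ is block diagonal with $L\times L$ blocks.

## III. A CLOSED-FORM SOLUTION

**Lemma 2.** *Let $\mathbf W$ be any nonsingular $Q\times Q$ matrix and let $\mathbf Z\in\mathbb C^{Q\times Q}$. Then $\mathbf Z\mathbf M$ is symmetric for all $\mathbf M\in\mathbb S(\mathbf W)$ if and only if there are scalars $\lambda_r$ with $\mathbf Z\mathbf W_r=\lambda_r\mathbf W_r$, $r=1,\dots,R$.*

*Proof.* If such scalars exist, then $\mathbf Z\mathbf M=\sum_r\lambda_r\mathbf W_r\mathbf S_r\mathbf W_r^T$ is symmetric.

Conversely, let $\mathbf w=\mathbf W_r\mathbf x\neq\mathbf 0$. Then $\mathbf w\mathbf w^T=\mathbf W_r(\mathbf x\mathbf x^T)\mathbf W_r^T$ lies in $\mathbb S(\mathbf W)$, so

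$$(\mathbf Z\mathbf w)\,\mathbf w^T=\mathbf w\,(\mathbf Z\mathbf w)^T.$$

Comparing the $p$th columns, for a $p$ with $w_p\ne0$, shows that $\mathbf Z\mathbf w$ is a multiple of $\mathbf w$. Every nonzero vector in the range of $\mathbf W_r$ is therefore an eigenvector. These vectors share one eigenvalue, because a sum of two eigenvectors with different eigenvalues is not an eigenvector. ■

By Lemmas 1 and 2, the solutions of the linear system

$$\mathbf Z\mathbf M_n=\mathbf M_n\mathbf Z^T,\qquad n=1,\dots,N,\tag{7}$$

are exactly the matrices

$$\mathbf Z=\mathbf W\,\mathrm{blockdiag}(\lambda_1\mathbf I_L,\dots,\lambda_R\mathbf I_L)\,\mathbf W^{-1},\qquad\lambda_1,\dots,\lambda_R\in\mathbb C.\tag{8}$$

Take any solution with $R$ distinct eigenvalues, that is, any solution outside the hyperplanes $\lambda_r=\lambda_s$, $r\neq s$. Its eigenspaces are the block subspaces of $\mathbf W$, and its spectral projectors are the matrices $\mathbf P_r$ in (4). One eigenvalue decomposition thus gives all terms of (1).

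## IV. UNIQUENESS OF THE JBD AND OF THE BCD-$(L,L,1)$

**Theorem 1.** *Let $\mathcal T$ have a decomposition (1) that satisfies (A1)–(A3). Then:*

*(a) The decomposition is essentially unique.*

*(b) The space $\mathbb M$ has dimension $N$. For any basis of $\mathbb M$, the JBD problem (6) is solved by $\mathbf W$. Every solution has the same block subspaces as $\mathbf W$, up to order, and so yields the decomposition through (4).*

*(c) Every solution $\mathbf Z$ of (7), outside finitely many proper subspaces of the solution space, has $R$ distinct eigenvalues. The eigenspaces of such a $\mathbf Z$ are the block subspaces of $\mathbf W$, and its spectral projectors give the terms of (1) through (4).*

*Proof.* Part (c), the dimension of $\mathbb M$ and the fact that $\mathbf W$ solves (6) were proved above. It remains to prove the two uniqueness statements.

Suppose that $\hat{\mathbf W}$ is nonsingular and that

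$$\mathbb S(\hat{\mathbf W})\subseteq\mathbb M.\tag{9}$$

Take $\mathbf Z$ as in (c). By Lemma 2 applied to $\hat{\mathbf W}$, each block subspace of $\hat{\mathbf W}$ lies in an eigenspace of $\mathbf Z$. These $R$ subspaces span $\mathbb C^Q$, so each of the $R$ eigenspaces contains exactly one of them and equals it. Hence $\hat{\mathbf W}$ and $\mathbf W$ have the same block subspaces, up to order. We now check (9) in the two cases.

For (a), take a second decomposition of the form (1). Since $\mathbf T$ has rank $Q$, equation (2) forces it to satisfy (A1) and (A2). Its matrix $\hat{\mathbf W}$ in (3) therefore satisfies (9), by the first part of Lemma 1. By (4), the two decompositions have the same terms.

For (b), let $\hat{\mathbf W}$ solve (6). The matrices $\mathbf D_n=\hat{\mathbf W}^{-1}\mathbf M_n\hat{\mathbf W}^{-T}$ are symmetric, so $\mathbb M\subseteq\mathbb S(\hat{\mathbf W})$. Both spaces have dimension $N$, so they are equal and (9) holds. ■

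The proof applies unchanged over $\mathbb R$. It also applies to terms of different sizes $L_r$, with $Q=\sum_rL_r$ and $N=\sum_rL_r(L_r+1)/2$.

The test for generic uniqueness given in [1] follows as well. Each of (A1)–(A3) says that some minor, polynomial in the entries of the factors, is nonzero. If the assumptions hold for one choice of factors of given dimensions, then they hold outside a set of measure zero, and so does Theorem 1.

It is further conjectured in [1] that the inequalities $LR\le\min(IK,J)$ and $\binom I2\binom K2\ge L^2\binom R2$ alone imply generic uniqueness. That conjecture is not proved in [1] and is not claimed here. In fact, it needs an extra restriction. The values $I=L=R=2$, $J=K=4$ satisfy both inequalities. Yet, for generic $2\times4$ matrices $\mathbf H_r=\mathbf A_r\mathbf B_r^T$ and generic $\mathbf c_r$, the identity

$$\mathbf H_1\circ\mathbf c_1+\mathbf H_2\circ\mathbf c_2=(\mathbf H_1+\mathbf H_2)\circ\mathbf c_1+\mathbf H_2\circ(\mathbf c_2-\mathbf c_1)$$

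exhibits two different decompositions. Proved generic bounds can be found in [4].

## V. COMPUTATION FROM TWO MATRICES

This section is not needed for Theorem 1. The closed form in [1] uses the eigenvectors of $\mathbf M_1\mathbf M_2^{-1}$. These have to be grouped, and for some bases the grouping can fail. For example, let $L=R=2$, $\mathbf W=\mathbf M_2=\mathbf I_4$ and $\mathbf M_1=\mathrm{diag}(1,2,1,2)$. The eigenvector $[1,0,1,0]^T$ then lies in neither block subspace.

Two matrices do suffice, without grouping, if the second is chosen to match the first. For $\mathbf u\in\mathbb C^K$, let $\mathbf E(\mathbf u)$ be the $I\times Q$ matrix whose $(i,p)$ entry is $\sum_ku_k(\mathbf e_p)_{ik}$. By (3),

$$\mathbf E(\mathbf u)\mathbf W_r=(\mathbf u^T\mathbf c_r)\,\mathbf A_r.\tag{10}$$

**Proposition 1.** *Assume (A1)–(A3). Let $\mathbf M\in\mathbb M$ be nonsingular, and let $\mathbf u,\mathbf v\in\mathbb C^K$ with $\mathbf u^T\mathbf c_r\neq0$ for all $r$. Then*

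$$\mathbf E(\mathbf u)\,\mathbf M'=\mathbf E(\mathbf v)\,\mathbf M\tag{11}$$

*has exactly one solution $\mathbf M'\in\mathbb M$, and $\mathbf M'\mathbf M^{-1}$ is the matrix (8) with $\lambda_r=\mathbf v^T\mathbf c_r/\mathbf u^T\mathbf c_r$. For generic $\mathbf M\in\mathbb M$, $\mathbf u$ and $\mathbf v$, the conditions on $\mathbf M$ and $\mathbf u$ hold and the $\lambda_r$ are distinct.*

*Proof.* By Lemma 1, write $\mathbf M=\sum_r\mathbf W_r\mathbf S_r\mathbf W_r^T$ and $\mathbf M'=\sum_r\mathbf W_r\mathbf S'_r\mathbf W_r^T$. Multiply (11) on the right by $\mathbf W^{-T}$. By (10), the $r$th block column reads

$$(\mathbf u^T\mathbf c_r)\,\mathbf A_r\mathbf S_r'=(\mathbf v^T\mathbf c_r)\,\mathbf A_r\mathbf S_r.$$

By (A2), $\mathbf A_r$ has full column rank. So (11) is equivalent to $\mathbf S'_r=\lambda_r\mathbf S_r$ for all $r$, which proves the first statement.

A generic $\mathbf M\in\mathbb M$ is nonsingular because $\mathbf W\mathbf W^T\in\mathbb M$. The vectors $\mathbf c_r$ are nonzero by (A2). No two of them are proportional, since otherwise $\Omega$ would contain $\mathcal O$. Hence $\mathbf u^T\mathbf c_r$ and, for $r\ne s$, $(\mathbf v^T\mathbf c_r)(\mathbf u^T\mathbf c_s)-(\mathbf v^T\mathbf c_s)(\mathbf u^T\mathbf c_r)$ are nonzero polynomials in $(\mathbf u,\mathbf v)$. ■

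System (11) has $N=Q(L+1)/2$ unknowns, against $Q^2$ for (7). When $[\mathbf A_1\dots\mathbf A_R]$ has full column rank, it gives $\mathbf Z=\mathbf E(\mathbf u)^\dagger\mathbf E(\mathbf v)$, which is the classical two-slice method [9], [2, Theorem 4.1]. The constraint $\mathbf M'\in\mathbb M$ carries that method over to the underdetermined case. For $L=1$, a related eigenvalue problem is derived by normal form methods in [10].

## VI. CONCLUSION

Under (A1)–(A3), the matrices in the JBD problem span the whole space $\mathbb S(\mathbf W)$. This space contains $\mathbf w\mathbf w^T$ for every vector $\mathbf w$ in a block subspace. Testing a symmetry condition on these rank-1 matrices gives the closed-form solution, the uniqueness of the JBD and the essential uniqueness of the BCD-$(L,L,1)$, by elementary linear algebra alone. The results concern exact decompositions, and we make no claim about sensitivity to noise.
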